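# On the conditioning threshold of the stochastic column-block Bregman method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence theorem for the stochastic column-block nonlinear Bregman method requires the condition number $\kappa$ of the Jacobian to be below the square root of the golden ratio, about $1.272$. In this paper we ask whether any such restriction is necessary. It is, and the sharp constant is $1+\sqrt2$. We also find the exact trade-off with the penalty. For linear systems and single-column blocks, small relaxation guarantees convergence for all $\gamma$-strongly convex, $M$-smooth penalties if and only if $(\kappa+\kappa^{-1})\frac{M-\gamma}{M+\gamma}\le2\sqrt2$. Beyond this curve the expected error can grow exponentially for every relaxation parameter. For nonlinear systems and arbitrary blocks, we enlarge the known convergence region and remove the smoothness assumption on the penalty.

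## I. Introduction

Structured solutions of a system
$$f(x)=0,\qquad f:\mathbb R^n\to\mathbb R^m,\tag{1}$$
are sought in compressed sensing and imaging. The structure is usually encoded in a strongly convex penalty $\varphi$, which leads to the problem
$$\min_x\ \varphi(x)\quad\text{s.t.}\quad f(x)=0.\tag{2}$$
Many penalties, including those for group sparsity, total variation and low rank, couple the coordinates of $x$.

Row methods for (2) use a few equations at a time. Lorenz, Schöpfer and Wenger [2] gave a framework containing the sparse Kaczmarz method, and Schöpfer and Lorenz [3] proved linear convergence of its randomized form. Gower, Lorenz and Winkler [4] treated nonlinear equations.

Column methods use a few unknowns at a time. Jin and Liu [5] analyzed randomized block coordinate descent for linear problems, with one step size for all blocks, and extended it to convex penalties. Jiang et al. [6] gave each block its own adaptive step size. Bao et al. [1] applied that update to the subgradient and obtained the stochastic column-block nonlinear Bregman (SCBNB) method. Their theorem allows any smooth strongly convex penalty, but it needs $\kappa^4-\kappa^2<1$ even when $f$ is linear.

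This hypothesis looks like an artifact of the proof, since poor conditioning usually only slows a gradient method down. We therefore ask: *how ill-conditioned can the system be before SCBNB fails, however small the relaxation parameter is?* For linear systems and single columns, we show that convergence is guaranteed exactly when
$$\Big(\kappa+\frac1\kappa\Big)\frac{M-\gamma}{M+\gamma}\le2\sqrt2\tag{3}$$
(Theorems 3 and 4). If $M/\gamma$ is unrestricted, the threshold is $1+\sqrt2$ for every block size. Theorems 1 and 2 cover nonlinear systems.

Some tools come from elsewhere. Strang [7] determined when the Jordan product $XY+YX$ of positive definite matrices must be positive definite; see also Gustafson [8]. Lemma 2 is a form of that result, and the number $1+\sqrt2$ is implicit in it. Ballantine [9] studied products of three or more positive definite matrices without bounds on their conditioning. Li et al. [10] obtained Lyapunov functions for ordinary mirror descent from the Popov criterion and the Kalman–Yakubovich–Popov (KYP) lemma, and we adopt that viewpoint. The new points are a sharp three-factor criterion that holds for nonquadratic penalties, and the fact that the step sizes of SCBNB realize its worst case.

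We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nabla f$ for the Jacobian, and $\Pi_J$ for the projection onto the coordinates in $J$. The symbol $\mathbf E_k$ denotes expectation given the first $k$ steps. The *spread* of a symmetric positive definite matrix $X$ is $(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$. It equals the spread of $X^{-1}$, and it is at most $s$ if and only if $\|tX-I\|\le s$ for some $t>0$.

Section II recalls the method and presents the results. Section III gives numerical examples, and Section IV concludes. The theorems are proved in the Appendix.

## II. Conditioning threshold of the SCBNB method

We begin with the class of penalties.

**Definition 1.** For $0<\gamma\le M\le\infty$, let $\mathcal F(\gamma,M)$ consist of the proper, lower semicontinuous, $\gamma$-strongly convex and $M$-smooth functions. The value $M=\infty$ imposes no smoothness. Put
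$$\nu=\frac{M-\gamma}{M+\gamma},\qquad \nu=1\ \text{ if } M=\infty .$$

**Definition 2.** For $x^*\in\partial\varphi(x)$, the Bregman distance is $D_\varphi^{x^*}(x,y)=\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle$.

**Lemma 1.** Let $\varphi\in\mathcal F(\gamma,M)$, $\hat x\in\operatorname{dom}\varphi$, $x=\nabla\varphi^*(x^*)$ and $y=\nabla\varphi^*(x^*+d)$. Then

i) $\frac\gamma2\|x-\hat x\|^2\le D_\varphi^{x^*}(x,\hat x)$, and $D_\varphi^{x^*}(x,\hat x)\le\frac M2\|x-\hat x\|^2$ if $M<\infty$;

ii) $D_\varphi^{x^*+d}(y,\hat x)\le D_\varphi^{x^*}(x,\hat x)+\langle d,x-\hat x\rangle+\frac1{2\gamma}\|d\|^2$;

iii) $\|\gamma(1+\nu)(y-x)-d\|\le\nu\|d\|$, and in particular $\|y-x\|\le\|d\|/\gamma$.

These facts are standard. Part iii) is a rearrangement of [12, Theorem 2.1.12] for $\varphi^*$, which is $1/\gamma$-smooth and $1/M$-strongly convex.

**Assumption 1.** The penalty belongs to $\mathcal F(\gamma,M)$, and $\hat x\in\operatorname{dom}\varphi$ solves (1). The map $f$ is continuously differentiable on a convex set $\mathcal D$ containing $\hat x$ and the iterates. For all $x\in\mathcal D$:

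i) $\underline\sigma\|v\|\le\|\nabla f(x)v\|\le\overline\sigma\|v\|$ for all $v$, where $\underline\sigma>0$;

ii) $\|f(x)-\nabla f(x)(x-\hat x)\|\le\eta\|f(x)\|$, where $0\le\eta<1$.

Part ii) is the tangential cone condition, required only at the solution. The requirement on the iterates is tacit in [1] and is automatic if $\mathcal D\supseteq\operatorname{dom}\varphi$. For linear systems we take $\mathcal D=\mathbb R^n$ and $\eta=0$. Define
$$\kappa=\frac{\overline\sigma}{\underline\sigma},\qquad \mu=\frac{\kappa^2-1}{\kappa^2+1},\qquad \mu_\eta=\frac{\mu+\eta}{1+\mu\eta}.$$
In this notation, (3) reads $2\mu^2+\nu^2\le2$.

We now recall the method of [1]. Fix a partition $J_1,\dots,J_\tau$ of the columns, and put
$$g(x)=\nabla f(x)^Tf(x),\qquad t_J(x)=\frac{\|\Pi_Jg(x)\|^2}{\|\nabla f(x)\Pi_Jg(x)\|^2}.$$
If $\Pi_Jg(x)=0$, the step is zero, and we set $t_J(x)=\|\nabla f_{:,j}(x)\|^{-2}$ for the first $j\in J$.

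> **Algorithm 1 (SCBNB [1]).** Choose $\delta>0$ and $x_0^*$, and set $x_0=\nabla\varphi^*(x_0^*)$. For $k=0,1,\dots$:
>
> 1. Draw $\xi_k$ uniformly and independently from $\{J_1,\dots,J_\tau\}$.
> 2. Set $x_{k+1}^*=x_k^*-\delta\gamma\,t_{\xi_k}(x_k)\,\Pi_{\xi_k}g(x_k)$.
> 3. Set $x_{k+1}=\nabla\varphi^*(x_{k+1}^*)$.

We use the abbreviations
$$e_k=x_k-\hat x,\quad D_k=D_\varphi^{x_k^*}(x_k,\hat x),\quad T_k=\sum_Jt_J(x_k)\Pi_J,\quad w_k=T_kg(x_k).$$
The dual increment is $-\delta\gamma\Pi_{\xi_k}w_k$. The spectrum of $T_k$ lies in $[\overline\sigma^{-2},\underline\sigma^{-2}]$, so its spread is at most $\mu$. Dividing $\varphi$ and $x_k^*$ by $\gamma$ leaves $x_k$ unchanged, so **we take $\gamma=1$ in all proofs**.

**Definition 3.** The method *converges* if $\sum_k\mathbf E\|e_k\|^2<\infty$ and, when $M<\infty$, $\mathbf E\|e_k\|^2$ decays geometrically. This implies $x_k\to\hat x$ almost surely.

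The analysis uses four more lemmas.

**Lemma 2.** Let $X,Y$ be Hermitian with $\|X-I\|\le s_1$ and $\|Y-I\|\le s_2$. For every $w\in\mathbb C^n$,
$$2\operatorname{Re}\langle XYw,w\rangle\ge\|(X+Y-I)w\|^2+(1-s_1^2-s_2^2)\|w\|^2 .$$

*Proof.* Put $a=(X-I)w$ and $b=(Y-I)w$. The left side equals
$$2\operatorname{Re}\langle w+a,w+b\rangle=\|w+a+b\|^2+\|w\|^2-\|a\|^2-\|b\|^2.\qquad\square$$

**Lemma 3.** Let Assumption 1 hold, and put $\ell=\underline\sigma^2/(1+\eta)$ and $L=\overline\sigma^2/(1-\eta)$. For each $x\in\mathcal D$ there is a symmetric $H_x$ with spectrum in $[\ell,L]$ such that $g(x)=H_x(x-\hat x)$. Moreover, $(L-\ell)/(L+\ell)=\mu_\eta$.

*Proof.* Let $A=\nabla f(x)$. By Assumption 1 ii), some symmetric $S$ with $\|S\|\le\eta$ maps $f(x)$ to $A(x-\hat x)-f(x)$; a multiple of a Householder reflection or of $I$ will do. Take $H_x=A^T(I+S)^{-1}A$. The last claim follows from $L/\ell=\frac{(1+\mu)(1+\eta)}{(1-\mu)(1-\eta)}$. $\square$

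For $\kappa>1+\sqrt2$ the Bregman distance need not decrease in expectation, so we add a correction $G$, which may be negative. Because $\nabla\varphi^*$ is only Lipschitz, we estimate the corrected function over many steps at once.

**Lemma 4.** Let Assumption 1 hold with $\gamma=1$, and let $\mathcal T$ be a convex set of matrices containing every $T_k$. Suppose that $g$ and $\nabla G$ are Lipschitz on $\mathcal D$, with $G(\hat x)=0$ and $\nabla G(\hat x)=0$. Suppose that, for some $c>0$ and all $x\in\mathcal D$, $T\in\mathcal T$, the vectors $e=x-\hat x$ and $w=Tg(x)$ satisfy
$$\tfrac12\|e\|^2+(1+\nu)G(x)\ge c\|e\|^2,\tag{4}$$
$$\langle e+\nabla G(x),w\rangle-\nu\|\nabla G(x)\|\,\|w\|\ge c\|e\|^2.\tag{5}$$
Then the method converges for $0<\delta\le\delta_1$, where $\delta_1>0$ depends only on $c$, $\tau$, $\underline\sigma$ and the two Lipschitz constants.

*Proof.* Let $C$ denote constants depending only on the listed quantities. Put $V_k=D_k+(1+\nu)G(x_k)$. By (4) and Lemma 1 i), $V_k\ge c\|e_k\|^2$.

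Let $0<h\le1$, $\delta\le h^3$ and $K=\lceil h/\delta\rceil$, so that $h\le K\delta\le2h$. Put $d=x_{k+K}^*-x_k^*$. Since $\|x_{i+1}-x_i\|\le\delta\|w_i\|\le C\delta\|e_i\|$, we have
$$\|e_i\|\le C\|e_k\|,\qquad\|x_i-x_k\|+\|d\|\le Ch\|e_k\|\qquad(k\le i\le k+K).\tag{6}$$
With sums over $k\le i<k+K$, let $\bar T=K^{-1}\sum T_i\in\mathcal T$. Then $d=-\frac{K\delta}\tau\bar Tg(x_k)+\rho$, where
$$\rho=-\frac\delta\tau\sum T_i\big(g(x_i)-g(x_k)\big)-\delta\sum\Big(\Pi_{\xi_i}-\frac1\tau I\Big)w_i .$$
The first term has norm at most $Ch^2\|e_k\|$. The second is a sum of martingale differences, so its conditional root mean square is at most $C\delta\sqrt K\|e_k\|\le Ch^2\|e_k\|$. Hence $\mathbf E_k\|\rho\|\le Ch^2\|e_k\|$.

Lemma 1 ii) and iii), the smoothness of $G$, and (6) give
$$V_{k+K}-V_k\le\langle e_k+\nabla G(x_k),d\rangle+\nu\|\nabla G(x_k)\|\,\|d\|+Ch^2\|e_k\|^2 .$$
Insert the decomposition of $d$ and apply (5) with $T=\bar T$ on each sample path. The right side is at most
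$$-\frac{ch}\tau\|e_k\|^2+C\|e_k\|\,\|\rho\|+Ch^2\|e_k\|^2 .$$
Fixing $h$ small enough, we obtain $\mathbf E_kV_{k+K}\le V_k-\frac{ch}{2\tau}\|e_k\|^2$. Summing over multiples of $K$ and using (6) shows $\sum_k\mathbf E\|e_k\|^2<\infty$. If $M<\infty$, then $V_k\le(M/2+C)\|e_k\|^2$, so the decay is geometric. $\square$

The next lemma supplies the correction that reaches the exact threshold.

**Lemma 5.** Let $H,T$ be real symmetric positive definite matrices with spreads $s_1,s_2$, and let $N=TH$. If $0\le\nu\le1$ and
$$s_1^2+s_2^2+\nu^2<2,$$
then there is a real symmetric $W$ such that $I+(1+\nu)W$ is positive definite and
$$\langle e+We,Ne\rangle>\nu\|We\|\,\|Ne\|\qquad(0\ne e\in\mathbb R^n).\tag{7}$$

*Proof.* The claim is unchanged by positive scaling of $N$. We may therefore assume that $X=H^{-1}$ and $Y=T^{-1}$ satisfy the hypotheses of Lemma 2.

*Step 1.* For $0\ne w\in\mathbb C^n$, put $y=Yw$ and $e=Xy$. We claim that
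$$\frac{(\operatorname{Im}\langle e,w\rangle)^2}{\|e\|^2}\le2\operatorname{Re}\langle e,w\rangle-(1-s_1^2-s_2^2)\|w\|^2.\tag{8}$$
Suppose first that $(X-I)^2=s_1^2I$, that is, $X^2-X=X-(1-s_1^2)I$. For $z=(X+Y-I)w$ we get
$$\langle e,z\rangle=\langle Xy,y\rangle+\langle e,w\rangle-(1-s_1^2)\langle Yw,w\rangle .$$
Thus $\operatorname{Im}\langle e,z\rangle=\operatorname{Im}\langle e,w\rangle$. By Cauchy–Schwarz, the left side of (8) is at most $\|z\|^2$, and Lemma 2 gives (8). This case includes $s_1=0$.

In general, $\|e-y\|\le s_1\|y\|<\|y\|$. By continuity there are $0<t_-\le1\le t_+$ with $\|t_\pm e-y\|=s_1\|y\|$. The vector $(t_\pm e-y)/s_1$ has the same norm as $y$ and a real inner product with $y$. It therefore equals $Q_\pm y$, where $Q_\pm$ is a Householder reflection or $I$.

Applying the first case to $I+s_1Q_\pm$ gives (8) with $t_\pm e$ in place of $e$. When $e$ is replaced by $te$ with $t>0$, the left side of (8) is unchanged and the right side is affine in $t$. Hence (8) also holds at $t=1$.

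*Step 2.* For real $\omega$,
$$\|w+\mathrm i\omega e\|^2\ge\|w\|^2-(\operatorname{Im}\langle e,w\rangle)^2/\|e\|^2 .$$
Since $w=Ne$, inequality (8) yields
$$\|(N+\mathrm i\omega I)e\|^2+2\operatorname{Re}\langle e,Ne\rangle\ge(2-s_1^2-s_2^2)\|Ne\|^2>\nu^2\|Ne\|^2\tag{9}$$
for all $\omega\in\mathbb R$ and $0\ne e\in\mathbb C^n$.

*Step 3.* We use the following case of the strict KYP lemma [11, Theorem 1]. Let the real matrix $N$ have no eigenvalue on the imaginary axis, and let $\Sigma(e,v)$ be a Hermitian form with real coefficients. Suppose that $\Sigma(0,v)<0$ for $v\neq0$, and that $\Sigma(e,(N+\mathrm i\omega I)e)<0$ for all real $\omega$ and complex $e\ne0$. Then some real symmetric $W$ satisfies
$$\Sigma(e,v)+2\langle We,v-Ne\rangle<0\quad\text{for all real }(e,v)\ne0 .$$

Our $N$ is similar to $T^{1/2}HT^{1/2}$, so its eigenvalues are positive. By (9), the lemma applies to
$$\Sigma(e,v)=\nu^2\|Ne\|^2-2\operatorname{Re}\langle e,Ne\rangle-\|v\|^2 .$$
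Taking $v=We$ gives $2\langle e+We,Ne\rangle>\|We\|^2+\nu^2\|Ne\|^2$, which implies (7).

Finally, let $Z=I+(1+\nu)W$. By (7), $\langle Ze,Ne\rangle>0$ for $e\neq0$, so $ZN+N^TZ$ is positive definite. Hence so is
$$Z=\int_0^\infty\exp(-tN^T)\,(ZN+N^TZ)\,\exp(-tN)\,dt.\qquad\square$$

Our first theorem requires no smoothness of the penalty.

**Theorem 1.** Let Assumption 1 hold, with any partition. Suppose that $\mu^2+\mu_\eta^2<1$, or equivalently
$$\frac{\kappa(\kappa-1)}{\kappa+1}<\sqrt{\frac{1-\eta}{1+\eta}}.\tag{10}$$
Put
$$\delta_0=\frac{1+\mu\eta}{1-\mu^2}\Big(1-\mu^2-\mu_\eta^2+\max\{0,1-\mu-\mu_\eta\}^2\Big),\qquad c=\frac{\delta(\delta_0-\delta)}{\tau(1+\eta)^2\kappa^4}.$$
For $0<\delta<\delta_0$ the method converges, with
$$\sum_{k\ge0}\mathbf E\|e_k\|^2\le\frac{2D_0}{\gamma c},\qquad \mathbf ED_k\le\Big(1-\frac{c\gamma}M\Big)^kD_0 .$$

**Remark 1.** The hypotheses on $\kappa$ and $\eta$ in [1, Theorem 1] are equivalent to $\kappa\sqrt{\kappa^2-1}<\frac{1-\eta}{1+\eta}$. Condition (10) is strictly weaker for every $\eta$. At $\eta=0$ it reads $\kappa<1+\sqrt2$.

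Smoothness of the penalty enlarges the region further.

**Theorem 2.** Let Assumption 1 hold, with any partition, and let $g$ be Lipschitz on $\mathcal D$. If
$$\mu^2+\nu^2\mu_\eta^2<1,$$
then the method converges for all sufficiently small $\delta>0$. For linear systems this condition is $(\kappa-\kappa^{-1})\nu<2$.

The next two theorems together are the main result.

**Theorem 3.** Let $f(x)=A(x-\hat x)$, where $A$ has full column rank and condition number at most $\kappa$, and let each block be one column. Suppose that $2\mu^2+\nu^2\le2$. Then there is $\delta_1=\delta_1(A,\nu)>0$ such that the method converges for every $\varphi\in\mathcal F(\gamma,M)$, every $x_0^*$ and every $0<\delta\le\delta_1$.

**Theorem 4.** Suppose that $2\mu^2+\nu^2>2$. There are a square matrix $A$ with condition number $\kappa$ and a quadratic $\varphi\in\mathcal F(\gamma,M)$ such that, for $f(x)=A(x-\hat x)$, single-column blocks and every $x_0\ne\hat x$:

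i) for every $\delta>0$, $\mathbf E\|e_k\|$ grows exponentially;

ii) for all sufficiently small $\delta>0$, $\|e_k\|$ grows exponentially almost surely.

Failure also occurs for the group-sparsity penalty with one group:

iii) Let $\kappa>1+\sqrt2$, $\lambda>0$ and $\varphi(x)=\lambda\|x\|+\frac12\|x\|^2$. There is a nonsingular linear system with condition number $\kappa$ such that, with single-column blocks, $\mathbf P(x_k\to\hat x)=0$ for all sufficiently small $\delta>0$ and every $x_0\ne\hat x$.

**Remark 2.** Parts i) and ii) hold for any block size $q$. Replace $A$ and the Hessian of $\varphi$ by their Kronecker products with $I_q$, and use consecutive blocks of size $q$. The step sizes do not change, and the iteration splits into $q$ copies of the original one. Thus the constant $1+\sqrt2$ in Theorem 1 is sharp for every block size.

**Remark 3.** The threshold arises because the step size depends on the block just drawn. Replace $t_{\xi_k}(x_k)$ by any $t\in[\overline\sigma^{-2},\underline\sigma^{-2}]$ fixed before the draw, such as $t_{\xi_{k-1}}(x_{k-1})$. Then $w_k=tg(x_k)$, and Lemma 3 gives $\langle e_k,w_k\rangle\ge(1-\eta)\kappa^{-2}\|w_k\|^2$. The proof of Theorem 1 now yields convergence for every $\kappa$ and every $\eta<1$, provided $\delta<2(1-\eta)/\kappa^2$. Lagged step sizes go back to Barzilai and Borwein [13], and Li and Orabona [14] used a delay to remove the bias of adaptive stochastic steps.

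## III. Numerical examples

All values in this section come from closed formulas; no simulation is involved.

**Example 1.** For linear systems, Theorem 2 covers $\kappa<(1+\sqrt{1+\nu^2})/\nu$. The exact single-column threshold is $(\sqrt2+\sqrt{2-\nu^2})/\nu$. By Remark 2, the threshold for any block size lies between these numbers. They agree at $\nu=1$, and their ratio never exceeds $\sqrt2$. Table I compares them with the bound of [1].

**Table I.** Bounds on $\kappa$ for linear systems.

| $M/\gamma$ | Bound of [1] | Sufficient, any blocks | Exact, single columns |
|---|---|---|---|
| $1.1$ | $1.272$ | $42.02$ | $59.38$ |
| $2$ | $1.272$ | $6.162$ | $8.366$ |
| $3$ | $1.272$ | $4.236$ | $5.474$ |
| $10$ | $1.272$ | $2.801$ | $3.138$ |
| $\infty$ | not covered | $2.414$ | $2.414$ |

**Example 2.** Divergence already occurs with two unknowns. Take
$$A=\begin{pmatrix}1&-4\\0&2\end{pmatrix},\qquad\varphi(x)=\tfrac12\|x\|^2+\tfrac12(x_1-x_2)^2,$$
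so that $\gamma=1$, $M=3$ and $\kappa\approx10.4$. With single columns,
$$\mathbf Ee_{k+1}=\left[I-\frac\delta{30}\begin{pmatrix}9&-35\\3&-10\end{pmatrix}\right]\mathbf Ee_k .$$
The two eigenvalues of this iteration matrix are complex conjugates with squared modulus $1+\delta/30+\delta^2/60$. Hence the mean error diverges for every $\delta>0$ and every $x_0\neq\hat x$.

## IV. Conclusion

For general strongly convex penalties, the SCBNB method needs a bound on the condition number, and the sharp bound is $1+\sqrt2$. For linear systems and single columns, (3) is the exact trade-off between the matrix and the penalty. The divergent examples use penalties that couple different blocks, so they do not concern the separable penalty in the experiments of [1].

Two questions remain open. For larger blocks and finite $M$, we have located the threshold only within a factor $\sqrt2$. We also do not know whether the dependence on $\eta>0$ in (10) is optimal.

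## Appendix

### A. Proof of Theorem 1

Put $\kappa_\eta=\kappa\sqrt{(1+\eta)/(1-\eta)}$, so that $\mu_\eta=(\kappa_\eta^2-1)/(\kappa_\eta^2+1)$. Since $\sqrt{1-\mu^2}=2\kappa/(\kappa^2+1)$, the inequality $\mu_\eta<\sqrt{1-\mu^2}$ is equivalent to $\kappa_\eta(\kappa-1)<\kappa+1$. This is (10).

By Lemma 3, $e_k=H_{x_k}^{-1}T_k^{-1}w_k$. Let
$$\beta=\tfrac12(\ell^{-1}+L^{-1}),\qquad b=\tfrac12(\underline\sigma^2+\overline\sigma^2),\qquad\text{so that}\quad\beta b=\frac{1+\mu\eta}{1-\mu^2}.$$
The matrices $X=H_{x_k}^{-1}/\beta$ and $Y=T_k^{-1}/b$ satisfy $\|X-I\|\le\mu_\eta$ and $\|Y-I\|\le\mu$. In particular, $\|(X+Y-I)w\|\ge(1-\mu-\mu_\eta)\|w\|$. Lemma 2 therefore gives $2\langle e_k,w_k\rangle\ge\delta_0\|w_k\|^2$.

We also have $\|w_k\|\ge\ell\,\overline\sigma^{-2}\|e_k\|=\|e_k\|/((1+\eta)\kappa^2)$. Averaging Lemma 1 ii) over the blocks yields
$$\mathbf E_kD_{k+1}\le D_k-\frac\delta\tau\langle e_k,w_k\rangle+\frac{\delta^2}{2\tau}\|w_k\|^2\le D_k-\frac c2\|e_k\|^2 .$$
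Summation gives the first bound, and Lemma 1 i) gives the second. $\square$

### B. Proof of Theorem 2

We apply Lemma 4. Let $\mathcal T$ be the set of diagonal matrices with spectrum in $[\overline\sigma^{-2},\underline\sigma^{-2}]$. With $\beta$ as above and $e=x-\hat x$, take
$$G(x)=\frac\beta2\|f(x)\|^2-\frac12\|e\|^2,\qquad\nabla G(x)=\beta g(x)-e .$$
Lemma 3 gives
$$\tfrac12\|f(x)\|^2=\int_0^1\langle g(\hat x+se),e\rangle\,ds\ge\tfrac\ell2\|e\|^2 .$$
Since $\beta\ell=1/(1+\mu_\eta)$, the left side of (4) is at least $\frac{1-\nu\mu_\eta}{2(1+\mu_\eta)}\|e\|^2$. This proves (4).

Write $g=g(x)$ and $w=Tg$. For some $t>0$ we have $\|tw-g\|\le\mu\|g\|$. Squaring and applying the arithmetic–geometric mean inequality gives $\langle g,w\rangle\ge\sqrt{1-\mu^2}\,\|g\|\,\|w\|$. Moreover,
$$\|\nabla G(x)\|=\|(\beta I-H_x^{-1})g\|\le\beta\mu_\eta\|g\| .$$
The left side of (5) is therefore at least
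$$\beta\big(\sqrt{1-\mu^2}-\nu\mu_\eta\big)\|g\|\,\|w\|\ge\beta\big(\sqrt{1-\mu^2}-\nu\mu_\eta\big)\frac{\ell^2}{\overline\sigma^2}\|e\|^2 .$$
The coefficient is positive by hypothesis. $\square$

### C. Proof of Theorem 3

Let $H=A^TA$. For single columns, $T_k$ is the constant matrix $T=\operatorname{diag}(H)^{-1}$, and $w_k=Ne_k$ with $N=TH$. Both factors have spread at most $\mu$. If $2\mu^2+\nu^2<2$, Lemma 5 applies directly.

Suppose that $2\mu^2+\nu^2=2$, so that $\mu>0$. If $H_{jj}$ equals $\underline\sigma^2$ or $\overline\sigma^2$, then the $j$th coordinate vector is an eigenvector of $H$, and the other entries of row and column $j$ vanish. Replace each such $H_{jj}$ by $(\underline\sigma^2+\overline\sigma^2)/2$ and call the result $H'$. We still have $N=\operatorname{diag}(H')^{-1}H'$. The spread of $H'$ is at most $\mu$, and that of $\operatorname{diag}(H')$ is strictly less than $\mu$. So Lemma 5 applies in this case too.

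With $W$ from Lemma 5, take $G(x)=\frac12\langle e,We\rangle$ and $\mathcal T=\{T\}$. Positive definiteness of $I+(1+\nu)W$ gives (4). Inequality (7) and compactness of the unit sphere give (5). All constants depend only on $A$ and $\nu$, and Lemma 4 completes the proof. $\square$

### D. Proof of Theorem 4

The hypothesis is strict, so after decreasing $M$ we may assume $M<\infty$. It also implies $0<\nu<2\mu$.

**Three matrices of order two.** For $a=(a',a'')\in\mathbb R^2$, let
$$S(a)=I+\begin{pmatrix}a'&a''\\a''&-a'\end{pmatrix}.$$
Its eigenvalues are $1\pm\|a\|$. Choose $a_2=(\mu,0)$ and vectors $a_1,a_3$ with $\|a_1\|=\nu$, $\|a_3\|=\mu$ and $a_1+a_2+a_3=0$. A product of three traceless symmetric $2\times2$ matrices is traceless, so
$$\operatorname{tr}\big(S(a_1)S(a_2)S(a_3)\big)=2+2\sum_{i<j}\langle a_i,a_j\rangle=2-\nu^2-2\mu^2<0.\tag{11}$$

**Realization by the method.** The step sizes are determined by the diagonal of $A^TA$, so the middle factor in (11) cannot be chosen freely. We obtain it by replicating coordinates.

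Let $n=2r$, $\Omega=\frac1r\mathbf 1\mathbf 1^T\in\mathbb R^{r\times r}$ and $\Delta=\operatorname{diag}(1-\mu,1+\mu)$. Define
$$H=S(a_3)\otimes\Omega+\Delta\otimes(I-\Omega),\qquad P=\frac{S(a_1)}{1+\nu}\otimes\Omega+\frac1MI_2\otimes(I-\Omega).$$
The eigenvalues of $H$ are $1\pm\mu$, so $A=H^{1/2}$ has condition number $\kappa$. Since $(1-\nu)/(1+\nu)=1/M$, there is a unit vector $v$ with
$$P^{-1}=I+(M-1)(I-vv^T).\tag{12}$$
Thus $\varphi(x)=\frac12\langle x,P^{-1}x\rangle$ belongs to $\mathcal F(1,M)$.

The step matrix is $T=\operatorname{diag}(H)^{-1}=\Theta_r\otimes I$, where
$$\Theta_r=\Big[\tfrac1r\operatorname{diag}S(a_3)+\big(1-\tfrac1r\big)\Delta\Big]^{-1}\longrightarrow\frac{S(a_2)}{1-\mu^2}\qquad(r\to\infty).$$
When column $j$ is drawn, $e_{k+1}=(I-\delta B_j)e_k$ with $B_j=P\Pi_{\{j\}}TH$. The mean $\bar B=\frac1nPTH$ preserves both $U=\mathbb R^2\otimes\mathbf 1$ and $U^\perp$.

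On $U^\perp$, the matrix $\bar B$ acts as a positive multiple of the diagonal matrix $\Theta_r\Delta\otimes I$, so it is symmetric positive definite there. On $U$ it acts as a positive multiple of $S(a_1)\Theta_rS(a_3)$. This product has positive determinant, and by (11) it has negative trace for large $r$. Fix such an $r$. Then both eigenvalues of $\bar B|_U$ have negative real part.

Write $u(e)$ for the orthogonal projection of $e$ onto $U$. We will use the following fact:
$$\text{for every } e\ne0 \text{ there is } j \text{ with } u(B_je)\ne0.\tag{13}$$
Indeed, some coordinate of $THe$ is nonzero, no coordinate vector lies in $U^\perp$, and $P$ is invertible and preserves $U$ and $U^\perp$.

**Proof of i).** We have $\mathbf Ee_k=(I-\delta\bar B)^ke_0$. For every $\delta>0$, both eigenvalues of $I-\delta\bar B$ on $U$ have modulus greater than one. Since $\mathbf E\|e_k\|\ge\|\mathbf Ee_k\|$, this proves i) when $u(e_0)\ne0$. Otherwise, (13) shows that $u(e_1)\ne0$ with probability at least $1/n$, and we condition on the first step.

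**Proof of ii).** We show that the sampling noise drives the error away from $U^\perp$. The idea is that of Pemantle's nonconvergence theorem [15], but here the noise vanishes at the solution, so we argue directly.

By Lyapunov's theorem, $U$ has an inner product with $-(u,\bar Bu)\ge\alpha|u|^2$ for some $\alpha>0$. Extend it by the Euclidean inner product on $U^\perp$, keeping the two subspaces orthogonal. Put
$$R(e)=|u(e)|^2/|e|^2\in[0,1].$$
For $|e|=1$ and a uniform index $j$, write $e^+=(I-\delta B_j)e$, $R=R(e)$ and $R^+=R(e^+)$. There are $c,C>0$ such that, for all small $\delta$ and all such $e$,
$$\mathbf E\log|e^+|^2\ge\delta\big(2\alpha R-C(1-R)\big)-C\delta^2,\tag{14}$$
$$\mathbf E(R^+-R)\ge2\alpha\delta R(1-R)+\delta^2(c-CR),\tag{15}$$
$$(R^+-R)^2\le C\delta^2(R+\delta^2).\tag{16}$$

All three follow from Taylor's formula on the unit sphere. The first-order term in (14) is $-2\delta(e,\bar Be)$. With $u=u(e)$, the gradient of $R$ is $2(1-R)u-2R(e-u)$, whose squared norm is $4R(1-R)$. This gives (16). It also gives the first term of (15), because $\bar B$ is positive definite on $U^\perp$.

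The mean second-order term of $R^+-R$ is $\delta^2s(e)$ with $s$ continuous. Where $R=0$, we have $s(e)=\frac1n\sum_j|u(B_je)|^2$, which is positive by (13). Compactness gives $s\ge2c-CR$ for suitable constants. The remainder is $O(\delta^3)$, hence at most $c\delta^2$ in absolute value. This proves (15).

Choose $\epsilon\in(0,\frac12)$ such that $2\alpha R-C(1-R)\ge\alpha$ for $R\ge1-\epsilon$. Put
$$\theta=\frac{2C}{\alpha\epsilon},\qquad\zeta=\frac{R^+-R}{R+\theta\delta}.$$
By (16), for small $\delta$,
$$\zeta^2\le\frac{\alpha\epsilon\delta}2\cdot\frac{R+\delta^2}{R+\theta\delta}\le\frac14,$$
and therefore $\log(1+\zeta)\ge\zeta-\zeta^2$. If $R\le1-\epsilon$, then (15) gives, for small $\delta$,
$$\mathbf E\log(1+\zeta)\ge\delta\,\frac{\alpha\epsilon R+c\delta/2}{R+\theta\delta}\ge c'\delta,\qquad c'=\min\Big\{\alpha\epsilon,\frac c{2\theta}\Big\}.$$
If $R>1-\epsilon$, then (15) and (16) give $\mathbf E\log(1+\zeta)\ge-O(\delta^2)$.

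Now define
$$\Psi(e)=\log|e|^2+\frac{C+\alpha}{c'}\log\big(R(e)+\theta\delta\big).$$
In both cases, (14) shows that the mean increment of $\Psi$ is at least $\alpha\delta-O(\delta^2)$. The increment is invariant under scaling of $e$. Hence, for each sufficiently small $\delta$,
$$\mathbf E\Psi(e^+)-\Psi(e)\ge\alpha\delta/2\qquad\text{for all }e\ne0.\tag{17}$$

For such a fixed $\delta$, the increments of $\Psi(e_k)$ are bounded. The strong law for martingales then gives $\liminf_k\Psi(e_k)/k\ge\alpha\delta/2$ almost surely. Since $\Psi(e)-\log|e|^2$ is bounded, ii) follows.

**Proof of iii).** If $\kappa>1+\sqrt2$, then $2\mu^2>1$, so $2\mu^2+\nu^2>2$ for some finite $M$. Use the matrix $A$ constructed for this $M$, and take $\hat x=\lambda v/(M-1)$.

The function $\lambda\|x\|+\frac12\|x\|^2$ is smooth near $\hat x$, and by (12) its Hessian at $\hat x$ is $P^{-1}$. Near $\hat x$ the iteration is therefore
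$$e_{k+1}=(I-\delta B_j)e_k+O(\|e_k\|^2).$$
Fix $\delta$ so small that (17) holds and $\delta\|TH\|\le\frac12$. By Lemma 1 iii), $\|e_{k+1}-e_k\|\le\frac12\|e_k\|$ at every step. Thus $e_k$ never vanishes, and $\Psi(e_k)$ has bounded increments. The martingale part of $\Psi(e_k)$ is consequently $o(k)$ almost surely.

The gradient of $\Psi$ is homogeneous of degree $-1$, so the quadratic remainder changes an increment of $\Psi$ by $O(\|e_k\|)$. By (17),
$$\mathbf E_k\Psi(e_{k+1})-\Psi(e_k)\ge\alpha\delta/4$$
whenever $\|e_k\|$ is small enough. On the event $e_k\to0$ this holds for all large $k$, which forces $\Psi(e_k)\to+\infty$ almost surely on that event. But $e_k\to0$ implies $\Psi(e_k)\to-\infty$. The event therefore has probability zero. $\square$
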